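# The set covering polyhedron of circular matrices: Extended formulations of almost linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the set covering polyhedron and the set packing polytope of every circular matrix with $n$ columns have extended formulations with $n\,2^{O(\sqrt{\log n})}$ inequalities. The same bound follows for the dominating set and stable set polytopes of circular interval graphs. At least $n$ inequalities are necessary, and the standard disjunctive constructions for covering give $O(n^{3/2})$. The proof reads the inequalities related to circulant minors as monotone height functions. Its main tool is a nonnegative factorization of a triangle inequality on three chains of $\sigma$ points, with about $\sigma^2$ terms instead of $\sigma^3$.

**Keywords:** circular matrix · set covering polyhedron · circulant minor · extended formulation

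## 1 Introduction

A $0,1$ matrix $A$ with $n$ columns and a weight vector $c$ define the *set packing problem* and the *set covering problem*:

$$\begin{array}{ll}(\text{SPP}) & \max\{c^Tx: Ax\le \mathbf 1,\ x\in\{0,1\}^n\},\\ (\text{SCP}) & \min\{c^Tx: Ax\ge \mathbf 1,\ x\in\mathbb Z_+^n\}.\end{array}$$

The convex hulls of their feasible sets are denoted by $P^*(A)$ and $Q^*(A)$. Both problems are NP-hard, but they become polynomial when $A$ is *circular*, that is, when the ones of each row are cyclically consecutive [5].

For circular matrices the facets of both polyhedra are understood. The nontrivial facets of $P^*(A)$ come from clique family inequalities [8]. Those of $Q^*(A)$ come from row family inequalities [3, 7, 14], which extend the minor inequalities of [2]. Bianchi, Nasini, Tolomei and Torres showed that the relevant ones are related to circulant minors, first for circulant matrices [6] and then for all circular matrices [7].

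These descriptions can be exponentially large, which leads to the search for small *extended formulations*: linear systems in more variables that project onto the polyhedron. The least number of inequalities in such a system is the *extension complexity* $\operatorname{xc}$. Compact formulations for the circulants $C_{tk}^k$ with $t\le4$ are derived in [6]; for the packing side see [9].

Two standard constructions apply to $Q^*(A)$ for any circular matrix. Let $k$ be the least number of ones in a row. One can branch on the column that covers such a row. Alternatively, one can branch on the cardinality of the cover, since the slices of fixed cardinality are integral [5]. With Balas' formulation of a union [4], this gives

$$\operatorname{xc}(Q^*(A))=O(n\min\{k,n/k\})=O(n^{3/2}),$$

the best general bound known to us. Both constructions pay for a full copy of the system in every branch. We show that almost all of this cost can be avoided.

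**Theorem 1.** *For every circular matrix $A$ with $n$ columns, $\operatorname{xc}(Q^*(A))\le n\,2^{O(\sqrt{\log n})}$.*

**Theorem 2.** *The same bound holds for $P^*(A)$, and for the dominating set polytope and the stable set polytope of every circular interval graph with $n$ nodes.*

All these polyhedra are pointed and, apart from trivial cases, $n$-dimensional. They therefore need at least $n$ inequalities, so the exponent of $n$ is optimal. The theorems concern the right-hand side $\mathbf 1$. They bound the number of inequalities, and make no claim about the number of nonzero coefficients or the time needed to compute them.

The proof factorizes the slack matrix, following Yannakakis [15]. It borrows nested dissection from [13], and the use of monotone structure along separators from [1, 10]. Letting one set of terms serve many distant pieces of a slack matrix is an idea that also appears in [12]. A model for almost linear formulations is Goemans' formulation of the permutahedron [11].

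Section 2 fixes the notation. Section 3 expresses the slack of a minor related inequality as the descent of a walk. Section 4 contains the basic factorization. Sections 5 and 6 prove Theorem 1 for long and for short rows, respectively, and Section 7 proves Theorem 2. Two proofs are deferred to the appendix.

## 2 Preliminaries

Columns are indexed by the integers modulo $n$, and rows are identified with their supports. We lift everything periodically to $\mathbb Z$, so that rows become intervals of integers. We write $x(S)=\sum_{v\in S}x_v$ and $a^+=\max\{a,0\}$, and $[\,\cdot\,]$ denotes the truth value of a statement.

Until Section 7 we deal with covering. Rows that contain other rows are deleted, so at most $n$ rows remain. If some column is zero, or some row has $1$ or $n$ elements, then $A$ is an interval matrix up to rotation. It is then totally unimodular and Theorem 1 is trivial. We exclude these cases and assume that $n$ is large.

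The *boolean* inequalities define $Q(A)=\{x\ge0:Ax\ge\mathbf 1\}$. The *rank constraint* is $\mathbf 1^Tx\ge\tau$, where $\tau$ is the least size of a cover.

Given a set of $s$ rows, let $d_v$ be the number of them that contain $v$, and put $p=\max_vd_v-1$. If $s=\beta p+r$ with $0<r<p$, the corresponding *row family inequality* is

$$\sum_v\bigl(r+[d_v=p+1]\bigr)x_v\ge r(\beta+1).\tag{1}$$

**Theorem 3.** ([7, 14]; see [6, Theorem 1]) *Every facet of $Q^*(A)$ is defined by a boolean inequality, the rank constraint, or a row family inequality.*

We also use that $\{y\ge0:Ay\ge p\mathbf 1,\ \mathbf 1^Ty=s\}$ is an integral polytope for integers $p,s\ge1$ ([5]; see [7, Lemma 3.1]).

The *nonnegative rank* $\operatorname{rk}_+F$ is the least number of nonnegative rank one matrices with sum $F$. Let $S$ be the slack matrix of the minimal covers against a linear description of $Q^*(A)$. A nonnegative factorization of $S$ yields a system with $\operatorname{rk}_+S$ inequalities whose projection contains the minimal covers and lies in $Q^*(A)$ [15]. Adding the cone $\mathbb R_+^n$ gives

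$$\operatorname{xc}(Q^*(A))\le\operatorname{rk}_+S+n.$$

Besides subadditivity, two elementary rules will be used without mention.

- If $F\ge0$ depends on the cover only through a *label* with $N$ possible values, then $\operatorname{rk}_+F\le N$.
- If every row of $F$ is a sum of rows of $G$, then $\operatorname{rk}_+F\le\operatorname{rk}_+G$.

Put $b=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $q$ be the least integer with $b^q\ge n^2$. The notation $O^*(N)$ means $N\,b^{O(1)}$. Powers of $\log n$, and $C^q$ for any constant $C$, are $O^*(1)$. We write $F\succeq F'$ *at cost* $N$ if $\operatorname{rk}_+(F-F')=O^*(N)$.

## 3 Minor related inequalities and walks

For $v\in\mathbb Z$, let $f(v)$ be the right end of the first row lying entirely to the right of $v$. The map $f$ is nondecreasing, $f(v+n)=f(v)+n$, and $v<f(v)<v+2n$. Every interval $(v,f(v)]$ contains a row, and every row is such an interval.

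**Definition 1.** Let $s=\beta p+r$ with $0<r<p$. A *minor function* with these parameters is a map $\psi:\mathbb Z\to\mathbb Z$ such that, for all $v$,

$$\psi(v+n)=\psi(v)+s,\qquad \psi(v)-\psi(v-1)\in\{0,1\},\qquad w_v:=\psi(f(v))-\psi(v)-p\in\{0,1\}.$$

The model is a function that counts the columns of a circulant minor $C_s^p$. The next theorem is a form of the minor descriptions in [6, 7]. It is derived from Theorem 3 in the appendix.

**Theorem 4.** *$Q^*(A)$ is described by the boolean inequalities, the rank constraint and, for all minor functions, the inequalities*

$$\sum_v(r+w_v)x_v\ge r(\beta+1).\tag{2}$$

It remains to factorize the slack matrix $S$ of the minimal covers against (2).

**Blocks.** Let $B_0=(u_{-1},u_0]$ be a row of minimum size $k$. Define the *greedy points* $u_{t+1}=f(u_t)$ and the *blocks* $B_t=(u_{t-1},u_t]$. The *time* $t(v)$ is the index of the block containing $v$. Every block contains a row, so $2\le p\le k\le|B_t|$.

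List the elements of a minimal cover of size $\ell$ as $v_0<v_1<\cdots$, with $v_0\in B_0$ and $v_\ell=v_0+n$. Then $v_{i+1}\le f(v_i)<v_{i+2}$, so every block contains one or two of these elements.

The number $m=t(v_\ell)$ has at most two possible values. We treat them separately and regard $m$ as fixed. Then $km=O(n)$ and $\ell\le2m+2$, and the blocks $B_0,\dots,B_{m+1}$ have $O(n)$ elements in total.

**Walks.** The *walk* $W$ of the cover goes from $(v_0,0)$ to $(v_\ell,\ell)$. From $(v_i,i)$ it *jumps* to $(f(v_i),i+1)$, and then it *steps* down, one unit at a time, to $(v_{i+1},i+1)$.

A minor function assigns to the point $(v,i)$ the *height* $pi-\psi(v)$. The *descent* of a sequence of points with heights $h_0,h_1,\dots$ is $D=\sum_a(h_a-h_{a+1})^+$.

A jump from $v$ lowers the height by $w_v$, and a step never lowers it. Hence

$$S=D(W)+r(\ell-\beta-1).\tag{3}$$

The total change of height along $W$ is $p\ell-s$. Put

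$$\gamma(\ell)=(s-p\ell)^++r(\ell-\beta-1).$$

This equals $r(\ell-\beta-1)$ if $\ell>\beta$, and $(p-r)(\beta-\ell)$ otherwise. Therefore

$$S\ge\gamma(\ell)\ge(|\ell-s/p|-1)^+.\tag{4}$$

In particular, (2) is valid.

The *winding* of $(v,i)$ is $\omega=i-t(v)$. The height of this point is $p\omega+\phi(v)$, where $\phi(v)=p\,t(v)-\psi(v)$. An arc of $W$ either preserves the winding or raises it by one. In the second case it is called a *wrap*, and its head is a greedy point.

A *chain* is a set of integers on which $\phi$ is nonincreasing for every minor function. Each block is a chain, and so is the set of greedy points. On these chains $\phi$ drops by at most one between consecutive elements. Moreover,

$$0\le\phi(v)-\phi(u_t)\le p+1\qquad(v\in B_t).\tag{5}$$

Finally, put $Y_0=B_0$, $Y_m=B_m\cap(B_0+n)$, and $Y_t=B_t$ for $0<t<m$. The *anchor* at time $t$ is a point $(v_i,i)$ of $W$ with $v_i\in Y_t$. For $t=0,m$ we take the ends of $W$, and otherwise the first such point. Let $W[t,t']$ be the part of $W$ between two anchors.

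## 4 A triangle inequality of small nonnegative rank

Deleting the middle one of three consecutive points lowers the descent by

$$T(h_1,h_2,h_3)=(h_1-h_2)^++(h_2-h_3)^+-(h_1-h_3)^+=\tfrac12\bigl(|h_1-h_2|+|h_2-h_3|-|h_1-h_3|\bigr).$$

We shall shorten $W$ by such deletions, so we need to factorize $T$.

Write the elements of $I=\{0,\dots,b^q-1\}$ in base $b$, with digits numbered from $0$ upwards. A *digit label* of $z\in I^3$ is a list of $q$ values, the $e$-th of which is a fixed function of the triple of $e$-th digits of $z$. With at most one exception, each of these functions takes at most $3b^2$ values.

If $\sigma$ is a power of $b$ and $z\in[0,\sigma)^3$, then the part of the label in positions $e\ge d$ takes at most

$$3^qb\,\max\{1,\sigma/b^d\}^2\tag{6}$$

values.

**Lemma 1.** *There are $O(q)$ digit labels $\lambda_\alpha$ with the following property. For all nonincreasing $h_1,h_2,h_3:I\to\mathbb Z$,*

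$$T\bigl(h_1(z_1),h_2(z_2),h_3(z_3)\bigr)=G^*+\sum_\alpha G_\alpha(z),$$

*where $G^*\ge0$ does not depend on $z$, and $G_\alpha\ge0$ depends on $z$ only through $\lambda_\alpha(z)$. Moreover:*

*(i) $\sum_\alpha G_\alpha\le\sum_i(\max h_i-\min h_i)$;*

*(ii) if each $h_i$ drops by at most one between consecutive arguments, then changing only digits below $d$ changes each $G_\alpha$ by at most $2b^{d+1}$.*

*Proof.* Replace $z_2$ by $b^q-1-z_2$, which acts digit by digit. For $\theta\in\mathbb Z+\frac12$ put

$$y_1=[h_1<\theta],\qquad y_2=[h_2>\theta],\qquad y_3=[h_3<\theta].$$

Each $y_i$ is nondecreasing in $z_i$, and $T$ counts the thresholds $\theta$ for which $y_1=y_2=y_3$.

The thresholds for which all three $y_i$ are constant contribute $G^*$. At most $\sum_i(\max h_i-\min h_i)$ thresholds remain, which gives (i). Those for which some $y_i$ is constant contribute three functions of two coordinates each. These have digit labels and satisfy (ii).

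For each remaining threshold, $y_i=[z_i\ge g_i]$ for some $g\in I^3$. Let $E_e$ indicate that the three comparisons of $z_i$ with $g_i$ agree when only the digits $0,\dots,e$ are read. The threshold contributes $E_{q-1}$. Let $a$ and $c$ be the triples of $e$-th digits of $z$ and $g$, and put

$$\chi_e=[\,a-c\in\mathbb Z(1,1,1)\,].$$

We claim that, for $e\ge1$,

$$E_e=\chi_eE_{e-1}+R_e^{12}+R_e^{13}+R_e^{23},\tag{7}$$

where $0\le R_e^{ij}\le1$ depends on $z$ only through $a$ and the outcomes of the comparisons $i$ and $j$ on the digits below $e$. There are three cases.

- If $a=c$, then $E_e=E_{e-1}$.
- If $a-c$ is a nonzero multiple of $(1,1,1)$, then $E_e=1$. Three bits that are not all equal contain exactly two unequal pairs. So $1-E_{e-1}$ is half the number of pairs of lower comparisons that disagree.
- If $\chi_e=0$, then some comparison is decided by digit $e$, and $E_e$ depends only on $a$ and the other two.

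Set $R_0^{12}=E_0$ and $R_0^{13}=R_0^{23}=0$. Iterating (7) gives

$$E_{q-1}=\sum_{e,\,i<j}\chi_{q-1}\cdots\chi_{e+1}R_e^{ij}.$$

Let $G_{e,ij}$ be the sum of the $(e,ij)$ terms over the thresholds. Above position $e$ it depends only on the classes of the digit triples modulo $(1,1,1)$, and there are at most $3b^2$ classes. Below position $e$ it depends only on two coordinates. So it has a digit label.

It remains to prove (ii) for $G_{e,ij}$. As $\theta$ grows, $g_1$ and $g_2$ move weakly in opposite directions. So no threshold has a vector $g$ that exceeds another one in all three coordinates. Consequently, for given $z$, all thresholds with $\chi_{q-1}\cdots\chi_{e+1}=1$ have the same digits of $g$ above $e$.

Under the hypothesis of (ii), different thresholds have different values $g_i$, for each $i$. Hence $G_{e,ij}\le b^{e+1}$, which settles the case $d>e$. If $d\le e$, a term can change only if $g_i$ agrees with $z_i$, or $g_j$ with $z_j$, in the digits $d,\dots,e-1$. At most $2b^{d+1}$ contributing thresholds have this property. $\square$

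We number the elements of each chain increasingly from $0$ and call these numbers *positions*. Beyond the end of a chain, $\phi$ is extended by its last value. Lemma 1 and (6) then give the following.

**Corollary 1.** *Fix three chains with $O(\sigma)$ elements each, and fix the winding differences between three points, one on each chain. As a matrix of such triples against minor functions, $T$ has nonnegative rank $O^*(\sigma^2)$.*

## 5 Shortening a walk, and matrices with long rows

Fix $t<t'$. The walk $W[t,t']$ stays in the *strip* $B_t\cup\dots\cup B_{t'+1}$. Cut it at the head of every wrap, and call the resulting paths *pieces*.

For $v\in B_i$ with $t\le i\le t'$, define the parent of $v$ as $\max\{f(v),u_i+1\}\in B_{i+1}$. This gives a forest with roots $B_{t'+1}$. Number its nodes in preorder, visiting roots and children in increasing order, and call these numbers *keys*.

Since the parent map is nondecreasing, keys increase within each block. Along an arc that is not a wrap, the key decreases and the time does not.

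For a number $c$, let $x_i$ be the largest element of $B_i$ with key at most $c$, if there is one. We call these the *top elements* for $c$. They have two properties.

- They form a chain. Indeed, the parent of $x_i$ has a smaller key, so $x_{i+1}\ge f(x_i)$ and $\phi(x_{i+1})\le\phi(x_i)$.
- A non-wrap arc from a key above $c$ to a key at most $c$ ends at a top element. This is clear for a step. For a jump, the tail precedes in preorder every element of the next block that is larger than its parent.

A *cell* is a set $C=\{v:a\le t(v)<a',\ \operatorname{key}(v)\in J\}$ of strip elements, where $J$ is an interval. It has *size at most* $\sigma$ if:

- $a'-a\le\sigma$ and $|C|\le\sigma^2$;
- each of $B_a,B_{a'},Y_t,Y_{t'}$ has at most $\sigma$ strip elements with time in $[a,a']$ and key in $J$.

The arcs of a piece whose tails lie in $C$ are consecutive. We call the path they form a *passage* through $C$. Each end of a passage is one of the following: a greedy point, an anchor, an element of $B_a\cup B_{a'}$ with key in $J$, or a top element for one of the two boundaries of $J$.

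So the ends of all passages through a cell of size at most $\sigma$ lie on $O(1)$ chains with $O(\sigma)$ elements each. Let $X_C$ be the total decrease in descent when every passage through $C$ is replaced by its two ends.

**Lemma 2.** *If $\sigma\ge b$ is a power of $b$ and $C$ has size at most $\sigma$, then $\operatorname{rk}_+X_C=O^*(\sigma^2)$.*

*Proof.* If $\sigma=b$, delete the inner points of each passage one by one. Only $b^{O(1)}$ different triples occur.

Otherwise put $\sigma'=\sigma/b$. Divide the times of $C$ into consecutive groups of $\sigma'/2$. In each complete group, select a time at which $C$ has fewest elements. The selected times cut $C$ into $O(b)$ slabs of duration at most $\sigma'$, and they carry at most $2|C|/\sigma'\le2b\sigma$ elements altogether.

Scan each slab by key, and start a new cell whenever a bound in the definition of size $\sigma'$ would be exceeded. This partitions $C$ into

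$$O\bigl(b+\sigma^2/\sigma'^2+b\sigma/\sigma'\bigr)=O(b^2)$$

cells of size at most $\sigma'$.

A passage through $C$ is a concatenation of passages through these subcells. First replace each of them by its ends. Then delete the second point of the resulting sequence repeatedly, until only two points remain.

The triples in this second stage lie on $b^{O(1)}$ triples of chains, with winding differences $0$ or $1$. By Corollary 1, the worst nonnegative rank $N(\sigma)$ satisfies

$$N(\sigma)\le O(b^2)\,N(\sigma/b)+O^*(\sigma^2).$$

The recursion has depth $O(q)$, so $N(\sigma)=O^*(\sigma^2)$. $\square$

**Theorem 5.** *If $m\le k$, then $\operatorname{rk}_+S=O^*(n)$.*

*Proof.* Let $\sigma$ be the least power of $b$ with $\sigma\ge m+3$. Take $[t,t']=[0,m]$, $a=-1$ and $a'=m+2$. Cutting by keys alone, we partition the strip into $N=O(1+n/\sigma^2+k/\sigma)$ cells of size at most $\sigma$. Since $m^2\le km=O(n)$, we have $N\sigma^2=O^*(n)$.

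By (3) and Lemma 2, at cost $n$,

$$S\succeq\sum(h-h')^++r(\ell-\beta-1),$$

where the sum runs over all passages, and $h,h'$ are the heights of their first and last points.

Let $H(\ell)$ be a very large integer for $\ell\le\beta$ and a very small one for $\ell>\beta$. Then $T(H(\ell),h,h')$ equals $(h'-h)^+$ in the first case and $(h-h')^+$ in the second. Since $\sum(h'-h)=p\ell-s$, the right-hand side above is

$$\sum T(H(\ell),h,h')+\gamma(\ell).$$

The function $H$ is nonincreasing and $\ell=O(\sigma)$. By Lemma 1, each cell therefore contributes nonnegative rank $O^*(\sigma^2)$. The term $\gamma(\ell)$ has the label $\ell$. $\square$

## 6 Matrices with short rows

Assume now that $k<m$, so that $k^2=O(n)$. We shall shorten $W$ all the way to its two ends.

The difficulty is that the number of wraps between distant anchors is too expensive to record together with their positions. We record residues of this number instead, and let the minor function guess its value. A guess is wrong only when the cover and the inequality wind at very different rates. In that case the inequality has enough slack to pay for the error.

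### 6.1 A tree of anchors

We build a binary tree of time intervals with root $o=[0,m]$. For a node $\nu=[t,t']$, put $m_\nu=t'-t$ and let $n_\nu$ be the number of elements of its strip.

The node is a leaf if $m_\nu^2\le n_\nu$. Otherwise we split it at an index in its middle third whose block is smallest. That block has at most $6n_\nu/m_\nu\le6\sqrt{n_\nu}$ elements. The tree has depth $O(\log n)$, and $\sum n_\nu=O(n)$ at each depth.

Let $\sigma_\nu$ be the least power of $b$ that is at least $|Y_t|$ and $|Y_{t'}|$, and that is also

- at least the size of the splitting block, if $\nu$ is an inner node;
- at least $m_\nu+3$ and $\sqrt{n_\nu}$, if $\nu$ is a leaf.

Note that $p\le\sigma_\nu$. Let $K_\nu$ be the larger of $\sigma_\nu$ and the corresponding number of the parent, with $K_o=\sigma_o$. Every index is an end of $O(\log n)$ nodes, so

$$\sum_\nu(K_\nu^2+m_\nu)=O^*(n).\tag{8}$$

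Let $j_\nu\in[0,m_\nu+1]$ be the number of wraps in $W[t,t']$. Define

$$j_\nu^*=\frac{\phi(u_t)-\phi(u_{t'})}p,\qquad\delta_\nu=j_\nu-j_\nu^*,\qquad\mu_\nu=\bigl(|\delta_\nu|-3-18\operatorname{depth}(\nu)\bigr)^+.$$

Here $j_\nu$ depends only on the cover, and $j^*_\nu$ only on the minor function. Both are additive when a node is split. We call $\mu_\nu$ the *mismatch* at $\nu$.

By (5), the change of height between the two anchors of $\nu$ differs from $p\delta_\nu$ by at most $2p$. With (4), this gives

$$\gamma(\ell)\ge\mu_o.\tag{9}$$

### 6.2 Guessing the number of wraps

Put $\varepsilon=(\log n)^{-3}$. Let $L=b^{O(1)}$ be a sufficiently large power of $b$, and let $M_d=Lb^d$. For a parameter $j=j_\nu$ and a scale $0\le d\le q$, we define two numbers.

- The *rounding* $\langle j\rangle_d$ is $j$ rounded down to a multiple of $\max\{1,b^d/K_\nu\}$.
- The *guess* $j^{(d)}$ is the integer congruent to $j$ modulo $M_d$ in $[a_d-M_d/2,\ a_d+M_d/2)$, where $a_d=b^d\lfloor j^*_\nu/b^d\rfloor$.

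For every cover, $j^{(q)}=j$. Both operations are applied coordinatewise to a vector $\mathbf j$ of parameters.

A *state* is a pair $(z,\mathbf j)$, with $z\in I^3$ and $\mathbf j$ an arbitrary integer vector of parameters. Two states are *$d$-close* if their positions agree in all digits $e\ge d$ and their parameters have the same rounding at scale $d$.

A nonnegative function $G$ of the state and the minor function is *tame* if:

- it depends on $z$ only through a fixed digit label;
- for every $d$, its values on $d$-close states differ by at most $\Lambda b^d$, where $\Lambda=O(b)$ is fixed throughout.

Let $G_d$ be the minimum of $G$ over all states that are $d$-close to the given one. Then $G_0=G$ and $0\le G_d-G_{d+1}\le\Lambda b^{d+1}$. Define the *surrogate*

$$\widehat G(z,\mathbf j)=\sum_{d<q}(G_d-G_{d+1})(z,\mathbf j^{(d)})+G_q(z,\mathbf j).\tag{10}$$

Positions and parameters on which $G$ does not depend play no role in $\widehat G$. If $G$ depends on no parameter, then $\widehat G=G$.

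**Lemma 3.** *Suppose that one of the following holds:*

- *$\mathbf j$ consists of one parameter $j_\nu$, and $\mathcal C$ is any set of integers;*
- *$\mathbf j=(j_{\nu_1},j_{\nu_2},j_\nu)$ for a node $\nu$ with children $\nu_1,\nu_2$, and $\mathcal C$ is defined by $j_{\nu_1}+j_{\nu_2}=j_\nu$.*

*Let $K$ be the largest of the numbers $K_\nu$, and $\mu$ the sum of the mismatches, over the nodes involved. Consider covers that determine states with $z\in[0,K)^3$ and $\mathbf j\in\mathcal C$. Then:*

*(a) every tame $G$ satisfies $\operatorname{rk}_+\widehat G=O^*(K^2)$ and $|\widehat G-G|\le\varepsilon\mu$;*

*(b) if $O(q)$ tame functions satisfy $\sum_ic_iG^i=0$ on all states with $\mathbf j\in\mathcal C$, where the $c_i$ are constants with $|c_i|\le1$, then*

$$\sum_ic_i\widehat{G^i}\succeq-\varepsilon\mu\qquad\text{at cost }K^2+m_\nu.$$

The proof is in the appendix.

We apply the lemma to three points belonging to a node $\nu$. Each point lies in a set $Y_t$ of that node or, for a leaf, among the greedy points of its strip. Each winding difference is a constant, a parameter $j$, or a binary truncation $2^a\lfloor j/2^a\rfloor$ of a parameter. From the first two winding differences, Lemma 1 produces functions $G^*$ and $G_\alpha$ of the state.

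These functions are tame, as are the descents of the three pairs and the mismatches. To see this, consider two ranges of scales.

- If $b^d\le\sigma_\nu$, no parameter is rounded, and Lemma 1(ii) applies.
- If $b^d>\sigma_\nu$, then $\sum_\alpha G_\alpha\le3\sigma_\nu$ by Lemma 1(i). Between $d$-close states, each winding difference changes by $O(b^d/\sigma_\nu)$, also after a binary truncation. As $p\le\sigma_\nu$, each height difference changes by $O(b^d)$. Hence so do $T$ and $G^*$.

### 6.3 Proof of Theorem 1

Let $F_\nu$ be the descent from the first anchor of $\nu$ to the second, regarded as a function of their positions and of $j_\nu$.

*Leaves.* Let $\nu=[t,t']$ be a leaf, and write $j=j_\nu$ and $\sigma_\nu=2^\kappa$. Let $P_0$ and $P'$ be its anchors, and let $P_i$ be the head of the $i$-th wrap. The whole strip is a cell of size at most $\sigma_\nu$. Lemma 2 therefore shortens $W[t,t']$ to $P_0,P_1,\dots,P_j,P'$ at cost $\sigma_\nu^2$.

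Next, for $a=1,\dots,\kappa$ in turn, delete the midpoint of every index interval $[c2^a,(c+1)2^a]\subseteq[0,j]$, $c\in\mathbb Z$. For each $a$, the winding differences are fixed and at most two triples of chains occur. By Corollary 1, the total cost is again $\sigma_\nu^2$.

Put $j[a]=2^a\lfloor j/2^a\rfloor$ for $a<\kappa$, and $j[\kappa]=0$. The remaining sequence, with repetitions allowed, is

$$P_0=P_{j[\kappa]},\ P_{j[\kappa-1]},\ \dots,\ P_{j[0]},\ P'.$$

We delete its inner points using the triples $(P_0,P_{j[a+1]},P_{j[a]})$ for $a=\kappa-1,\dots,0$, and finally $(P_0,P_j,P')$.

For each triple, separate the covers into $O(1)$ classes, according to the chains used and the winding difference between the last two points, which is $0$ or $2^a$. Within a class, this difference is a constant, and the other two differences are the indicated functions of $j$. Let $\mathcal C$ be the set of integers $j$ for which the three differences add up correctly.

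Let $F',F'',F'''$ be the descents of the pairs $12$, $23$ and $13$. On $\mathcal C$,

$$F'+F''-F'''-G^*-\sum_\alpha G_\alpha=0.$$

Since $\widehat{F''}=F''$, Lemma 3 gives $\widehat{F'}+F''\succeq\widehat{F'''}-\varepsilon\mu_\nu$. These relations telescope. For the first triple $\widehat{F'}=F'=0$, and for the last one $F'''=F_\nu$. Thus

$$D(W[t,t'])\succeq\widehat F_\nu-(\kappa+1)\varepsilon\mu_\nu\qquad\text{at cost }K_\nu^2+m_\nu.\tag{11}$$

*Inner nodes.* Let $\nu$ have children $1$ and $2$, and apply Lemma 1 to its three anchors. Put $\Delta=|\delta_1|+|\delta_2|-|\delta_1+\delta_2|$. By (5) and Lemma 1(i),

$$T\ge\frac p2\Delta-3p\qquad\text{and}\qquad G^*\ge T-6p.$$

Since $p\ge2$, we get $G^*\ge(\Delta-18)^+$. By the definition of the mismatches, it follows that

$$\mu_1(j_1)+\mu_2(j_2)\le\mu_\nu(j_1+j_2)+G^*.$$

Let $\operatorname{ht}(\nu)$ be the height of $\nu$ in the tree. Put $\eta=1/(4\operatorname{ht}(o)+4)$ and $\eta_\nu=\eta\operatorname{ht}(\nu)$. Then

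$$G'=G^*+\eta_\nu\bigl(\mu_\nu(j_1+j_2)-\mu_1(j_1)-\mu_2(j_2)\bigr)$$

is nonnegative and tame. Whenever $j_1+j_2=j_\nu$,

$$F_1+F_2-F_\nu+\eta_\nu(\mu_\nu-\mu_1-\mu_2)-G'-\sum_\alpha G_\alpha=0.$$

Lemma 3 now yields, at cost $K_1^2+K_2^2+K_\nu^2+m_\nu$,

$$\widehat F_1+\widehat F_2\succeq\widehat F_\nu+\eta_\nu(\widehat\mu_1+\widehat\mu_2-\widehat\mu_\nu)-\varepsilon(\mu_1+\mu_2+\mu_\nu).\tag{12}$$

*Summation.* Add (11) and (12) over the tree. By (3) and (8), at total cost $n$,

$$S\succeq\Bigl(\widehat F_o+r(\ell-\beta-1)-\eta_o\widehat\mu_o-\varepsilon_o\mu_o\Bigr)+\sum_{\nu\ne o}\Bigl((\eta_{\operatorname{parent}(\nu)}-\eta_\nu)\widehat\mu_\nu-\varepsilon_\nu\mu_\nu\Bigr),$$

where every $\varepsilon_\nu$ is $O(\varepsilon\log n)$.

In each summand with $\nu\ne o$, the coefficient of $\widehat\mu_\nu$ is at least $\eta=\Omega(1/\log n)$, and $\widehat\mu_\nu\ge(1-\varepsilon)\mu_\nu$. So the summand is nonnegative. It has the label $j_\nu$, which takes $O(m_\nu)$ values.

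For the first bracket, we have $F_o+r(\ell-\beta-1)=\gamma(\ell)\ge\mu_o$ by (9). Together with Lemma 3(a) and $\eta_o\le1/4$, this shows that the bracket is nonnegative. It has the label $(v_0,\ell)$, which takes $O(km)=O(n)$ values.

Hence $\operatorname{rk}_+S=O^*(n)$ when $k<m$. Theorem 5 covers the other case. The boolean inequalities and the rank constraint add at most $2n+1$ to the nonnegative rank, and Theorem 1 follows from Theorem 4. $\square$

## 7 Set packing and circular interval graphs

We obtain Theorem 2 by expressing packings as faces of covering polyhedra.

*Proof (of Theorem 2).* Zero columns only contribute factors $[0,1]$, and a row containing every column makes $P^*(A)$ a simplex. We exclude both situations.

Suppose first that the columns are partitioned into cyclic intervals $V_1,\dots,V_h$ with two properties:

- each $V_i$ lies in a row;
- each row not contained in one interval consists of a final segment of some $V_i$ and an initial segment of the cyclically next interval.

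Reverse the order within each $V_i$, and insert new columns $a_i$ before it and $e_i$ after it. Let $A'$ have the rows

$$\{a_i\}\cup V_i,\qquad V_i\cup\{e_i\},\qquad(V_i\setminus R)\cup\{e_i,a_{i+1}\}\cup(V_{i+1}\setminus R),$$

with one row of the last kind for each row $R$ running from $V_i$ into $V_{i+1}$. This matrix is circular and has at most $3n$ columns.

Consider the face of $Q^*(A')$ on which the rows of the first two kinds are tight. There $x_{a_i}=x_{e_i}=1-x(V_i)$, so the rows of the third kind read $x(R)\le1$. Hence this face projects onto $P^*(A)$.

In general, partition $1,\dots,n$ greedily into longest intervals $V_1,\dots,V_h$ contained in rows. By maximality, a row that violates the second property contains $V_h$. Every packing has $x(V_h)\in\{0,1\}$.

- For $x(V_h)=0$, delete $V_h$. The remaining matrix is of the special kind above.
- For $x(V_h)=1$, replace all rows containing $V_h$ by the row $V_h$. This again gives a matrix of the special kind. The required packings form the face on which $x(V_h)=1$ and all other columns of the replaced rows vanish.

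So $P^*(A)$ is the convex hull of two polytopes of extension complexity $O^*(n)$, and Balas' formulation [4] gives the bound.

Finally, the stable set polytope of a circular interval graph is $P^*(A)$, where the rows of $A$ are the intervals of a model. The closed neighborhood matrix $N$ of the graph is also circular, and the dominating set polytope is $Q^*(N)\cap[0,1]^n$. $\square$

We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be replaced by a power of $\log n$, or by a constant.

## 8 Appendix: Deferred proofs

*Proof (of Theorem 4).* Validity was shown in (4). By Theorem 3, it suffices to derive each inequality (1) from the stated system. If $\beta<\tau$, it follows from the rank constraint and nonnegativity. So assume $s>p\tau$.

Let $\psi_0(v)$ count, up to an additive constant, the lifted rows of the family that end before $v$. A row contains $v$ exactly when its right end lies in $[v,f(v))$. Hence $\psi_0(f(v))-\psi_0(v)=d_v$. Define

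$$\psi_1(v)=\min_{i\ge0}\bigl(\psi_0(f^i(v))-ip\bigr).$$

A minimum cover shows that $f^{i\tau}(v)\ge v+(i-1)n$. As $s>p\tau$, the minimum exists.

The function $\psi_1$ is nondecreasing, and $\psi_1(v+n)=\psi_1(v)+s$. Moreover, $\psi_1(v)=\min\{\psi_0(v),\psi_1(f(v))-p\}$ and $\psi_1\le\psi_0$. Therefore

$$0\le\psi_1(f(v))-\psi_1(v)-p\le(d_v-p)^+.$$

Put $z_v=(\psi_1(v)-\psi_1(v-1))/p$. Then $z$ belongs to the polytope $Z=Q(A)\cap\{\beta\le\mathbf 1^Tz\le\beta+1\}$, and (1) follows from $x\ge0$ and

$$\sum_v\bigl(\rho+z((v,f(v)])-1\bigr)x_v\ge\rho(\beta+1),\qquad\text{where }\rho=\mathbf 1^Tz-\beta.\tag{13}$$

Inequality (13) depends affinely on $z$, so we may assume that $z$ is a vertex of $Z$.

If $\rho=0$, then (13) follows from $x\ge0$. If $\rho=1$, it reads

$$\sum_uz_u\,x(\{v:v<u\le f(v)\})\ge\sum_uz_u.$$

This follows from the boolean inequalities, because the set $\{v:v<u\le f(v)\}$ contains the last row ending before $u$.

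Otherwise $z$ is a vertex of $Q(A)$. Redefine $s$ and $p$ by $\mathbf 1^Tz=s/p$ in lowest terms. The vector $pz$ is a vertex of an integral slice, so it has an integer prefix sum function $\psi$. We claim that for every integer $a$ there is a row $(v,f(v)]$ with $\psi(v)=a$ and $\psi(f(v))=a+p$.

Suppose this fails for $a$, and hence for all integers congruent to $a$ modulo $s$. Write every integer $y$ uniquely as $y=a+ip+\xi(y)s$ with $1\le i\le s$. Then $\xi(y+s)=\xi(y)+1$, and $\xi(y+p)=\xi(y)$ unless $y\equiv a\pmod s$.

The periodic vector with entries $\xi(\psi(v))-\xi(\psi(v-1))$ has sum $1$. It vanishes wherever $z$ does, and it has sum zero on every row that is tight at $z$. This is impossible at a vertex, which proves the claim.

By the claim, $\psi$ is onto, so its increments are $0$ or $1$. Applying the claim with $a=\psi(v)+1$ gives a row to the right of $v$, whence $\psi(f(v))\le\psi(v)+p+1$. Also $\psi(f(v))\ge\psi(v)+p$, since $z\in Q(A)$. Thus $\psi$ is a minor function, and (13) multiplied by $p$ is (2). $\square$

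*Proof (of Lemma 3).* The *$d$-code* of a parameter $j=j_\nu$ is $\langle j\rangle_d$ modulo $M_{d+1}$. It takes at most $bL\min\{b^d,K\}$ values. The intervals defining $j^{(d)}$ and $j^{(d+1)}$ have endpoints divisible by $b^d$. So, given the minor function, the code determines $\langle j^{(d)}\rangle_d$ and $\langle j^{(d+1)}\rangle_d$, and it determines whether these two guesses coincide.

In the case of three parameters, the code with the coarsest rounding is determined by the other two up to three choices. By (6), the $d$-codes, together with the positions $e\ge d$ of one digit label, therefore take

$$O^*\bigl(\max\{1,K/b^d\}^2\min\{b^d,K\}^2\bigr)=O^*(K^2)$$

values. Call a matrix *$d$-simple* if it depends on the cover only through such data.

If $|\delta_\nu|<M_d/16$, then $j_\nu^{(d)}=j_\nu^{(d+1)}=j_\nu$. For any prescribed $N=O(q)$, taking $L=b^{O(1)}$ large enough ensures that

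$$3N\Lambda\sum_{d:\,M_d\le16|\delta_\nu|}b^{d+1}\le\varepsilon\mu_\nu.\tag{14}$$

Indeed, the sum is empty unless $|\delta_\nu|\ge L/16$. In that case it is at most $32b|\delta_\nu|/L$, while $\mu_\nu\ge|\delta_\nu|/2$.

(a) The term of scale $d$ in (10) is nonnegative and $d$-simple, which gives the bound on the rank. If all guesses were correct, (10) would equal $G$. A wrong guess at scale $d$ changes the sum by at most $\Lambda b^{d+1}$, so (14) gives the second bound.

(b) Let $N$ be the number of functions, and put $H_d=\sum_ic_iG_d^i$. Call a parameter vector $\mathbf j'$ *$d$-good* if it has the same rounding at scale $d$ as some $\mathbf j''\in\mathcal C$. In that case choose $\mathbf j''$ as a function of the rounding, and let $\bar z$ be $z$ with its digits below $d$ set to zero. The assumed identity gives

$$H_d(z,\mathbf j')=\sum_ic_i\bigl(G_d^i(z,\mathbf j')-G^i(\bar z,\mathbf j'')\bigr).\tag{15}$$

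Each summand has absolute value at most $\Lambda b^d$. It depends only on $\langle\mathbf j'\rangle_d$ and on the positions $e\ge d$ of one digit label. Note also that a $d$-good vector is $(d+1)$-good.

Let $g_d$ indicate that $\mathbf j^{(d)}$ is $d$-good. Then $g_q=1$ and $g_0H_0(z,\mathbf j^{(0)})=0$. Omitting the argument $z$, summation by parts gives $\sum_ic_i\widehat{G^i}=\sum_{d<q}E_d$, where

$$E_d=(1-g_d)(H_d-H_{d+1})(\mathbf j^{(d)})+g_{d+1}H_{d+1}(\mathbf j^{(d+1)})-g_dH_{d+1}(\mathbf j^{(d)}).$$

Expand the first term using the definition of $H_d$, and the other two using (15). This writes $E_d$ as a sum of $3N$ matrices, each $d$-simple and bounded in absolute value by $\Lambda b^{d+1}$.

Let $\chi_d$ indicate that $g_d=0$ or $\mathbf j^{(d)}\ne\mathbf j^{(d+1)}$. It is determined by the $d$-codes, and $E_d=0$ whenever $\chi_d=0$. Multiply each of the $3N$ matrices by $\chi_d$ and add $\Lambda b^{d+1}\chi_d$ to it. Each becomes nonnegative and stays $d$-simple, so

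$$E_d\succeq-3N\Lambda b^{d+1}\chi_d\qquad\text{at cost }K^2.\tag{16}$$

We now bound $\chi_d$ by a sum of indicators $\chi_{d,\nu}$, one for each node involved. Each will depend only on the $d$-code of $j_\nu$, and will vanish when $|\delta_\nu|<M_d/16$.

For a single parameter, take $\chi_{d,\nu}=\chi_d$. For three parameters, take

$$\chi_{d,\nu}=\Bigl[\,\bigl|\langle j_\nu^{(d+1)}\rangle_d-j_\nu^*\bigr|\ge M_d/8\,\Bigr].$$

Suppose that all three vanish. Then each guess at scale $d+1$ is within $M_d/4$ of $j_\nu^*$, so it equals the guess at scale $d$. Since the numbers $j_\nu^*$ are additive, $j_{\nu_1}^{(d)}+j_{\nu_2}^{(d)}-j_\nu^{(d)}$ is a multiple of $M_d$ of absolute value less than $M_d$. It is therefore zero, so $g_d=1$ and $\chi_d=0$.

Thus $\sum_\nu\chi_{d,\nu}-\chi_d$ is nonnegative and $d$-simple. Finally, by (14), each matrix

$$\varepsilon\mu_\nu-3N\Lambda\sum_db^{d+1}\chi_{d,\nu}$$

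is nonnegative, and it has the label $j_\nu$. Combining these two facts with (16) proves (b). $\square$
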